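# Subspace Alignment with Fewer Samples than Dimensions: The Exact Error of Estimating the Similarity for Well-Conditioned Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace alignment compares a source vector $u$ with a target vector $v$ through $\mathrm{Sim}(u,v)=u'P_SP_Tv$, where $P_S$ and $P_T$ project onto the top $d$ principal directions of the two domains. In this paper, we determine how accurately any method can estimate this number from $D^{1-\alpha}$ source and $D^{1-\beta}$ target samples as the dimension $D$ grows, for all $\alpha,\beta\in(0,1)$. We assume that $u,v$ are unit vectors chosen in advance, that $d$ is fixed, that fourth moments are bounded, and that the covariance eigenvalues lie in two fixed positive intervals separated by a gap.

The limiting minimax error is exactly half the largest difference in similarity between two instances that agree, at $u$ and $v$, on every product of $a$ source and $b$ target covariances with $a\alpha+b\beta<1$. For large enough $d$, it equals the error of best approximation by noncommutative polynomials. The lower bound already holds for Gaussian data. When the noise eigenvalues range over an interval, the error decays exponentially in $1/\max(\alpha,\beta)$ at a rate that we identify, while the worst-case error of the usual PCA estimate tends to 1. When the noise is isotropic of known level and the top eigenvalues are unknown, consistent estimation is possible if and only if $\max(\alpha,\beta)<1/(2d)$.

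## 1 Introduction

A classifier trained in one domain is often deployed in another, and visual features often have more coordinates than there are training images. A domain adaptation method must then relate two distributions, neither of which can be learned from its sample.

The *subspace alignment* (SA) method of Fernando, Habrard, Sebban and Tuytelaars [1] represents the domains by PCA bases $X_S,X_T\in\mathbb R^{D\times d}$ and aligns them with the matrix $M=X_S'X_T$. It then compares vectors through

$$\mathrm{Sim}(u,v)=u'Av,\qquad A=X_SMX_T'=P_SP_T .$$

Their consistency theorem bounds the error made when the subspaces are computed from samples of norm at most $B$. It requires a sample size of order at least $B^2/\mathrm{gap}^2$ in each domain. Since $B^2$ is at least the trace of the covariance, this is of order $D$ for well-conditioned data. One series of their experiments has $D=2048$ and at most 500 training images.

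In this paper, we ask how far a guarantee on $\mathrm{Sim}$ can be extended below $D$ samples if any estimator is allowed. We take $n_S\asymp D^{1-\alpha}$ and $n_T\asymp D^{1-\beta}$, with $d$ and the spectral bounds fixed. In this regime no method can even tell whether the two subspaces are equal or orthogonal. Nevertheless, the similarity of a given pair of unit vectors, such as an entry of $A$, can be estimated up to an error that we determine exactly.

The answer is expressed through words in the covariances, such as $\Sigma_S\Sigma_T\Sigma_S$. Give each source letter the weight $\alpha$ and each target letter the weight $\beta$. The value of a word at given vectors can be estimated when its weight is below 1. Our main technical result, Theorem 1, is the converse: two randomly rotated finite-rank Gaussian models that agree on these words cannot be reliably distinguished. The two sample sizes thus interact through the thresholds

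$$n_S^{\,a}\,n_T^{\,b}\asymp D^{a+b-1}.$$

Theorem 2 deduces the limiting minimax error, with no loss of constants. Theorems 3 and 4 give its explicit behaviour, including a necessary and sufficient condition on the subspace size $d$ under isotropic noise.

Section 2 reviews earlier work. Section 3 contains the estimator, the lower bound and the exact error. Section 4 evaluates that error, and Section 5 concludes.

## 2 Related work

The analysis in [1] rests on the perturbation bound of Zwald and Blanchard [2]. For one covariance, Koltchinskii and Lounici [3] and Koltchinskii, Löffler and Nickl [4] obtain much finer results on bilinear forms of spectral projectors, including bias correction and efficiency. These need an effective rank that is at most a small multiple of the sample size; see Remark 3.1 of [4]. Recent work on two populations or views estimates their shared subspace [5, 6], which is impossible in our regime.

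The closest work is that of Kong and Valiant [7], which follows their work on spectrum estimation [8]. For a well-conditioned unknown covariance, they show that the unexplained variance of a linear regression can be estimated to accuracy $\varepsilon$ from $D^{1-\Theta(1/\log(1/\varepsilon))}$ samples. They also prove a lower bound of the same form. Verzelen and Gassiat [9] proved an earlier impossibility result for that problem. Estimating powers of a covariance without bias and combining them by polynomial approximation is the method of [7], and our upper bound adapts it.

Several other tools are borrowed. The duality between moment matching and polynomial approximation comes from [10, 11], and the description of risk by a modulus of continuity from [12]. We use a truncated second moment argument, as in [13]. Our approximation of the posterior contains the reaction term of Thouless, Anderson and Palmer [14], and its precision matrix has the form of a Bethe Hessian [15]. Its inverse is expanded in Chebyshev-type polynomials that remove backtracking, a device from random matrix theory [16].

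In summary, [3, 4] do not reach sublinear sample sizes, while [7] treats one covariance and gives bounds up to constants. We treat two noncommuting covariances sampled at different polynomial rates, locate the threshold of every mixed word, and obtain the limiting minimax error itself.

## 3 Estimating the similarity from sublinear samples

We fix the model in Section 3.1 and describe the estimator in Section 3.2. Section 3.3 proves the lower bound, and Section 3.4 combines the two.

### 3.1 Setting and notation

Vectors are columns and $'$ denotes transposition. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $D\to\infty$, and the positive constants $c,C$ do not depend on $D$.

Fix known parameters $d\ge1$, $1\le\mu<\lambda\le\Lambda$ and $\alpha,\beta\in(0,1)$. A symmetric matrix is *admissible* if $d$ of its eigenvalues lie in $[\lambda,\Lambda]$ and the others lie in $[1,\mu]$. The lower endpoint 1 only fixes the scale.

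An *instance* $\theta=(\Sigma_S,\Sigma_T,u,v)$ consists of two admissible matrices and two unit vectors in a common finite dimension. For $\sigma\in\{S,T\}$, let $P_\sigma$ be the spectral projector of $\Sigma_\sigma$ for $[\lambda,\Lambda]$, and put $\mathrm{Sim}(\theta)=u'P_SP_Tv$. Matrices with fewer than $d$ eigenvalues in $[\lambda,\Lambda]$ can be made admissible by appending diagonal entries $\lambda$ or 1 on new coordinates. We call this *padding*.

For an instance in $\mathbb R^D$, the estimator receives $u$, $v$ and independent i.i.d. samples of sizes $n_S\asymp D^{1-\alpha}$ and $n_T\asymp D^{1-\beta}$. An observation $x$ from domain $\sigma$ is centred, has covariance $\Sigma_\sigma$, and satisfies $\mathbb E(e'x)^4\le\kappa$ for all unit vectors $e$. We fix $\kappa\ge3\Lambda^2$, so that Gaussian data are included.

An error $\varepsilon$ is *attainable* if some sequence of estimators satisfies

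$$\sup\ \mathbb P\big(|\widehat{\mathrm{Sim}}-\mathrm{Sim}(\theta)|>\varepsilon\big)\to0,$$

where the supremum is over all such instances and distributions.

The estimate used by SA attains no error below 1. Indeed, the range of $\hat P_S$ lies in the row space of the source data matrix $\mathbf X$. For Gaussian data this gives

$$\|\hat P_Su\|^2\le\|\mathbf Xu\|^2/\lambda_{\min}(\mathbf X\mathbf X')=O_P(n_S/D).$$

Hence $u'\hat P_S\hat P_Tv\to0$ in probability, even when $\mathrm{Sim}(\theta)=1$.

For a word $w=w_1\cdots w_j$ with $a$ letters $S$ and $b$ letters $T$, define

$$\Sigma_w=\Sigma_{w_1}\cdots\Sigma_{w_j},\qquad \mathrm{wt}(w)=a\alpha+b\beta,\qquad m_w(\theta)=[u\ v]'\,\Sigma_w\,[u\ v].$$

The word is *light* if $\mathrm{wt}(w)<1$. The set $W$ of light words is finite, contains the empty word, and is closed under reversal and deletion of letters. Write $m(\theta)=(m_w(\theta))_{w\in W}$ and

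$$\omega=\tfrac12\sup\big\{|\mathrm{Sim}(\theta)-\mathrm{Sim}(\tilde\theta)| : m(\theta)=m(\tilde\theta)\big\}.\tag{1}$$

We will show that $\omega$ is the limiting minimax error. Comparing $v$ with $-v$ gives a simple way to bound it from below:

$$u'\Sigma_wv=0\ \text{ for all }w\in W\quad\Longrightarrow\quad\omega\ge|\mathrm{Sim}(\theta)|.\tag{2}$$

### 3.2 Estimation from mixed moments

We first show that (1) is a finite-dimensional problem. Let $\mathcal C$ be the set of pairs $(m(\theta),\mathrm{Sim}(\theta))$ over all instances.

**Lemma 1.** *Every point of $\mathcal C$ comes from an instance of dimension $8|W|+d$, and $\mathcal C$ is compact. If $d\ge2|W|$, then $\mathcal C$ is also convex.*

*Proof.* Consider matrices with spectrum in $[1,\mu]\cup[\lambda,\Lambda]$, with no restriction for now on the ranks of $P_S$ and $P_T$. Put

$$E=\mathrm{span}\{\Sigma_wu,\Sigma_wv:w\in W\},\qquad E_\sigma=P_\sigma E\oplus(I-P_\sigma)E\supseteq E .$$

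The space $E_S+E_T$ has dimension at most $8|W|$. On it, let $\Sigma^\circ_\sigma$ be the compression of $\Sigma_\sigma$ to $E_\sigma$, extended by the identity.

This compression is block diagonal. Its spectrum lies in $[\lambda,\Lambda]$ on $P_\sigma E$ and in $[1,\mu]$ on $(I-P_\sigma)E$. Thus $P_\sigma^\circ$ agrees with $P_\sigma$ on $E$, and its rank is at most $\min(\operatorname{rank}P_\sigma,2|W|)$. Induction on length gives $\Sigma^\circ_wu=\Sigma_wu$ and $\Sigma^\circ_wv=\Sigma_wv$ for $w\in W$. So $m$ and $\mathrm{Sim}$ are unchanged, and padding proves the first claim.

Instances of a given dimension form a compact set. On this set $m$ is continuous, and so is $\mathrm{Sim}$ because $\mu<\lambda$. Hence $\mathcal C$ is compact.

For convexity, take the direct sum of two instances, with $u=(\sqrt t\,u_1,\sqrt{1-t}\,u_2)$ and likewise for $v$. This realizes the convex combination with projectors of rank $2d$. The reduction above lowers the ranks to at most $2|W|\le d$, and we pad. ∎

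> **Algorithm 1: Similarity from mixed moments**
>
> **Data:** the two samples and the unit vectors $u,v$.
>
> **Result:** an estimate of $\mathrm{Sim}(u,v)$.
>
> 1. Split each sample into as many equal parts as the longest light word has letters. Let $\hat\Sigma^{(i)}_\sigma$ be the second-moment matrix of part $i$.
> 2. For $w=w_1\cdots w_j\in W$, compute $\hat m_w=[u\ v]'\hat\Sigma^{(1)}_{w_1}\cdots\hat\Sigma^{(j)}_{w_j}[u\ v]$.
> 3. Return the midpoint of the extreme values of $\{z:(m,z)\in\mathcal C\text{ for some }m\text{ with }\|m-\hat m\|_\infty\le1/\ln D\}$, or 0 if this set is empty.

By Lemma 1, the number of variables in the last step does not depend on $D$.

**Lemma 2.** *For every light word, $\mathbb E\|\hat m_w-m_w\|_F^2\le CD^{\mathrm{wt}(w)-1}$, uniformly over instances and distributions.*

*Proof.* The matrices $\Xi_i=\hat\Sigma^{(i)}_{w_i}-\Sigma_{w_i}$ are independent. For fixed vectors $x,y$, the fourth moment bound gives

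$$\mathbb E(x'\Xi_iy)^2\le \frac{C}{n_{w_i}}\|x\|^2\|y\|^2,\qquad\text{and hence}\qquad\mathbb E\|\Xi_iy\|^2\le \frac{CD}{n_{w_i}}\|y\|^2 .$$

Expand an entry of $\hat m_w-m_w$ according to the nonempty set $I$ of positions at which $\Xi_i$ is chosen. Apply the first inequality to the leftmost such factor and the second to the others. The term has second moment at most

$$CD^{-1}\prod_{i\in I}(D/n_{w_i})\le CD^{\mathrm{wt}(w)-1}.\qquad∎$$

### 3.3 What the two samples cannot determine

We now show that, in the worst case, no other statistic does better. With unequal sample sizes, each word has to be controlled at its own scale. The next lemma provides this control.

Put $p=D-r$ for a fixed $r$, and write $n_0=p$ and $n=n_S+n_T$. Let $\mathbb Q$ be the law under which the matrices $Z_\sigma\in\mathbb R^{n_\sigma\times p}$, $\sigma\in\{S,T\}$, have independent standard normal entries. Set $Z_{\sigma0}=Z_\sigma/\sqrt p$ and $Z_{0\sigma}=Z_{\sigma0}'$.

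Consider a walk $\pi=(\pi_0,\dots,\pi_q)$ on the three-vertex path $S-0-T$. Its weight $\mathrm{wt}(\pi)$ is that of the word left after deleting its zeros. With $Z^{(t)}=Z_{\pi_{t-1}\pi_t}$, define $U_\pi=U_q$ by

$$U_0=I,\qquad U_1=Z^{(1)},\qquad U_{t+1}=U_tZ^{(t+1)}-U_{t-1}\,\mathbb E_{\mathbb Q}\big[Z^{(t)}Z^{(t+1)}\big].\tag{3}$$

**Lemma 3.** *For a fixed walk of length $q\ge1$, we have $\mathbb E_{\mathbb Q}\|U_\pi\|_F^2\le CD^{1-\mathrm{wt}(\pi)}$. If $\pi_0=\pi_q$, the same bound holds for $\mathbb E_{\mathbb Q}(\operatorname{tr}U_\pi)^2$.*

*Proof.* We show that every entry satisfies

$$\mathbb E_{\mathbb Q}(U_\pi)_{ij}^2\le(2q-1)!!\;p^{-q}\prod_{t=1}^{q-1}n_{\pi_t}.\tag{4}$$

Unrolling (3) writes $U_\pi$ as a sum over sets $\mathcal J$ of disjoint consecutive pairs $\{t,t+1\}$. The term for $\mathcal J$ is $(-1)^{|\mathcal J|}Z^{(1)}\cdots Z^{(q)}$, with each pair in $\mathcal J$ replaced by its expectation.

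Write the entry as a sum over interior indices $k_1,\dots,k_{q-1}$, with factors $z_t=Z^{(t)}_{k_{t-1}k_t}$ and fixed ends $k_0=i$, $k_q=j$. Take two copies and apply Wick's formula. A given pairing of the $2q$ factors occurs once for each subset of the consecutive pairs that it contains within the copies, with alternating signs. So only pairings that contain no such pair survive.

Fix a surviving pairing. Two paired factors contribute $1/p$ if they are the same entry of the same $Z_\sigma$, and zero otherwise. The pairing therefore groups the index positions into classes that must take equal values. Each class has a single type, $S$, $0$ or $T$.

An interior position $k_t$ occurs only in $z_t$ and $z_{t+1}$, and these two factors are not paired together. So $k_t$ is not alone in its class. Every class that contains no fixed end thus has at least two interior positions. Consequently the number of free classes of each type is at most the number of interior positions of that type in one copy. Summing over the free classes and the pairings proves (4).

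Both quantities in the lemma are at most $n_{\pi_0}n_{\pi_q}$ times the right side of (4), using Cauchy–Schwarz for the trace. This equals $Cp\prod_{t=0}^q(n_{\pi_t}/p)\le CD^{1-\mathrm{wt}(\pi)}$. ∎

We also use the following bound for $\Gamma,\tilde\Gamma\succeq I$:

$$\mathrm{KL}\big(\mathcal N(0,\Gamma),\mathcal N(0,\tilde\Gamma)\big)\le\tfrac12\|\Gamma-\tilde\Gamma\|_F^2 .\tag{5}$$

It holds because the divergences in the two directions sum to $\frac12\operatorname{tr}[\Gamma^{-1}(\Gamma-\tilde\Gamma)\tilde\Gamma^{-1}(\Gamma-\tilde\Gamma)]$.

Now fix $1\le r<N$ and two $N\times N$ matrices $\Sigma_S,\Sigma_T\succeq I$. To *plant* them in $\mathbb R^D$, extend both by the identity and conjugate both by the same uniformly random orthogonal matrix fixing the first $r$ coordinate vectors. Then draw centred Gaussian samples of sizes $n_S$ and $n_T$. Let $J\in\mathbb R^{N\times r}$ consist of the first $r$ coordinate vectors.

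**Theorem 1.** *Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws of the samples obtained by planting two fixed pairs $(\Sigma_S,\Sigma_T)$ and $(\tilde\Sigma_S,\tilde\Sigma_T)$. Let $h$ be the least weight of a word with $J'\Sigma_wJ\ne J'\tilde\Sigma_wJ$, and let $h=\infty$ if there is none.*

- *If $h<1$, then $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\to1$.*
- *If $h=1$, then $\limsup\mathrm{TV}(\mathbb P,\tilde{\mathbb P})<1$.*
- *If $h>1$, then $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\to0$.*

*Proof.* The first case follows from Lemma 2, whose proof uses only bounded fourth moments. For the other two cases we approximate $\mathbb P$, and likewise $\tilde{\mathbb P}$, by a conditionally Gaussian law.

*Step 1: Gaussian latent variables.* Factor

$$\Sigma_\sigma-I=\binom{L_\sigma}{B_\sigma}\binom{L_\sigma}{B_\sigma}',\qquad L_\sigma\in\mathbb R^{r\times N},\quad B_\sigma\in\mathbb R^{(N-r)\times N}.$$

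Let $G$ be a standard Gaussian $p\times(N-r)$ matrix with rows $g_j'$. Planting replaces $B_\sigma$ by $OB_\sigma$, where $O=G(G'G)^{-1/2}$.

We have $\|O-G/\sqrt p\|_F=O_P(p^{-1/2})$. By (5), replacing $O$ by $G/\sqrt p$ costs $O_P(n/p)$ in divergence given $G$, and hence $o(1)$ in total variation. So we may assume that observation $i$ of domain $\sigma$ consists of

$$y_{\sigma i}=L_\sigma f_{\sigma i}+\text{noise}\in\mathbb R^r,\qquad (Z_\sigma)_{ij}=p^{-1/2}g_j'B_\sigma f_{\sigma i}+\text{noise}\quad(j\le p).$$

Here the vectors $f_{\sigma i}\in\mathbb R^N$, the vectors $g_j$ and the noises are independent and standard normal.

Stack the $y_{\sigma i}$ into a vector $y$, the $Z_\sigma$ into an $n\times p$ matrix $Z$, and the latent variables into a vector $\zeta=(f_S,g,f_T)$. Let $\Phi$ be the matrix with rows $(B_\sigma f_{\sigma i})'$. Then $Z=p^{-1/2}\Phi G'+\text{noise}$.

*Step 2: $Z$ alone looks like noise.* For a suitable $C$, the event $\Omega=\{\|\Phi\|_F^2\le Cn,\ \|G\|^2\le4p\}$ has probability tending to 1. Let $\psi$ be the density with respect to $\mathbb Q$ of the measure $\mathbb P(Z\in\cdot\,,\Omega)$. With an independent copy $(\Phi_1,G_1)$ of $(\Phi,G)$,

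$$\mathbb E_{\mathbb Q}\psi^2\le\mathbb E\,1_\Omega\exp\big(p^{-1}\operatorname{tr}(G\Phi'\Phi_1G_1')\big)\le\mathbb E\,1_\Omega\exp\big(2\|\Phi'\Phi_1\|_F^2/p\big)\le(1-Cn/p)^{-1/2}.$$

The second inequality integrates over $G_1$. The third holds because, given $\Phi$ and on $\Omega$, the matrix $\Phi'\Phi_1$ is centred Gaussian with total variance $O(n)$. Since $\mathbb E_{\mathbb Q}\psi\to1$, we get $\psi\to1$ in $L^2(\mathbb Q)$. The law of $Z$ is therefore within $o(1)$ of $\mathbb Q$ in total variation.

*Step 3: the quadratic part of the posterior.* Put $B_{0\sigma}=B_\sigma$ and $B_{\sigma0}=B_\sigma'$. Let $\mathcal Z$ be the symmetric matrix with blocks indexed by $\{S,0,T\}$, equal to $Z_{\sigma\tau}\otimes B_{\sigma\tau}$ for adjacent vertices and to zero otherwise. Its mean square under $\mathbb Q$ is

$$\mathcal V=\mathbb E_{\mathbb Q}\mathcal Z^2=\operatorname{diag}\Big(I\otimes B_S'B_S,\ \ I\otimes\sum_{\sigma\in\{S,T\}}\tfrac{n_\sigma}{p}B_\sigma B_\sigma',\ \ I\otimes B_T'B_T\Big).$$

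Up to a constant, the log-density of $\zeta$ given $Z$ is

$$-\tfrac12\|\zeta\|^2+\tfrac12\zeta'\mathcal Z\zeta-\tfrac1{2p}\sum_{\sigma,i,j}(g_j'B_\sigma f_{\sigma i})^2 .$$

Write $\Delta_\sigma=\sum_if_{\sigma i}f_{\sigma i}'-n_\sigma I$ and $\Delta_0=\sum_jg_jg_j'-pI$. Expanding the last sum shows that the posterior $\nu_Z$ has density exactly proportional to $\exp(-\frac12\zeta'\mathcal H\zeta-R(\zeta))$, where

$$\mathcal H=I-\mathcal Z+\mathcal V,\qquad R(\zeta)=\frac1{2p}\sum_{\sigma\in\{S,T\}}\operatorname{tr}(B_\sigma\Delta_\sigma B_\sigma'\Delta_0).$$

With $f=(f_S,f_T)$,

$$\zeta'\mathcal H\zeta\ge\|f\|^2+(\|\Phi\|_F-\|g\|)^2-2\big(p^{-1/2}\|Z\|-1\big)\|\Phi\|_F\|g\| .$$

Since $\|\Phi\|_F\le C\|f\|$, the first two terms sum to at least $2c\|\zeta\|^2$ for some $c>0$. Under $\mathbb Q$ we have $p^{-1/2}\|Z\|\to1$ in probability, because $n/p\to0$. Hence $\mathcal H\succeq cI$ with probability tending to 1.

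We work on this event and set $\nu_Z^*=\mathcal N(0,\mathcal H^{-1})$. Off the event, let $\nu^*_Z$ be standard normal.

*Step 4: expansion of $\mathcal H^{-1}$.* Define $\mathcal U_{-1}=0$, $\mathcal U_0=I$ and $\mathcal U_{q+1}=\mathcal U_q\mathcal Z-\mathcal U_{q-1}\mathcal V$. By (3), the $(\sigma,\tau)$ block of $\mathcal U_q$ is

$$\sum_\pi U_\pi\otimes B_\pi,\qquad B_\pi=B_{\pi_0\pi_1}\cdots B_{\pi_{q-1}\pi_q},$$

summed over the walks of length $q$ from $\sigma$ to $\tau$. The recurrence telescopes:

$$\Big(\sum_{q=0}^{q_0}\mathcal U_q\Big)\mathcal H=I-\mathcal U_{q_0+1}+\mathcal U_{q_0}\mathcal V .$$

Choose a fixed $q_0>2/\min(\alpha,\beta)$. Every walk of length at least $q_0$ then has weight above 1. Since $\|\mathcal V\|$ and $\|\mathcal H^{-1}\|$ are bounded, Lemma 3 gives

$$\mathcal H^{-1}=\sum_{q=0}^{q_0}\mathcal U_q+\mathcal E,\qquad\|\mathcal E\|_F=o_P(1)\ \text{ under }\mathbb Q.\tag{6}$$

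*Step 5: the posterior is close to $\nu^*_Z$.* Under the prior,

$$\Delta_S,\Delta_T=O_P(\sqrt n),\qquad\Delta_0=O_P(\sqrt p),\qquad\text{and so}\quad R=O_P\big(\sqrt{n/p}\big).\tag{7}$$

We claim that (7) also holds when $Z\sim\mathbb Q$ and $\zeta\sim\nu_Z^*$. Let $\tau\in\{S,0,T\}$. Up to a constant, an entry of $\Delta_\tau$ is a quadratic form in $\zeta$ whose matrix has squared Frobenius norm at most $n_\tau$. Its variance given $Z$ is therefore at most $Cn_\tau$.

By (6) and Cauchy–Schwarz, the mean of $\Delta_\tau$ given $Z$ is

$$\sum_\pi(\operatorname{tr}U_\pi)B_\pi+O\big(\sqrt{n_\tau}\,\|\mathcal E\|_F\big),$$

where $\pi$ ranges over the closed walks at $\tau$ of length $1,\dots,q_0$. Each of these visits $S$ or $T$, so $\operatorname{tr}U_\pi=O_P(\sqrt n)$ by Lemma 3. This proves the claim.

Fix $\eta>0$. After conditioning on $\{|R|\le\eta\}$, the measures $\nu_Z$ and $\nu_Z^*$ have density ratio between $e^{-2\eta}$ and $e^{2\eta}$. Hence

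$$\mathrm{TV}(\nu_Z,\nu_Z^*)\le2\eta+\nu_Z(|R|>\eta)+\nu_Z^*(|R|>\eta).$$

Average over the true law of $Z$. The second term tends to 0 by (7). The third tends to 0 by the claim and Step 2. As $\eta$ is arbitrary, $\mathbb E\,\mathrm{TV}(\nu_Z,\nu_Z^*)\to0$.

*Step 6: comparison of the two models.* Given $(\zeta,Z)$, the vector $y$ is a fixed linear image of $\zeta$ plus standard noise. By Steps 2 and 5, $\mathbb P$ is within $o(1)$ of the law under which

$$Z\sim\mathbb Q,\qquad y\mid Z\sim\mathcal N(0,\Gamma(Z)),\qquad\Gamma(Z)\succeq I,$$

where $\Gamma(Z)$ is computed from $\nu^*_Z$.

By (6), up to a Frobenius error $o_P(1)$, the matrix $\Gamma-I$ is a finite sum of terms $U_\pi\otimes K_w$. There is one term for each walk $\pi=(w_1,0,w_2,\dots,0,w_j)$ of length at most $q_0$, placed in block $(w_1,w_j)$. With $\Pi=I-JJ'$, its coefficient is

$$K_w=L_{w_1}B_\pi L_{w_j}'=J'(\Sigma_{w_1}-I)\,\Pi\,(\Sigma_{w_2}-I)\,\Pi\cdots\Pi\,(\Sigma_{w_j}-I)J .$$

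These are matrix-valued Boolean cumulants [17]. Multiplying out expresses $K_w$ as a universal polynomial in the matrices $J'\Sigma_{\bar w}J$, where $\bar w$ is obtained from $w$ by deleting letters. Thus $K_w=\tilde K_w$ whenever $\mathrm{wt}(w)<h$.

The matrices $U_\pi$ are the same in both models. For $h\ge1$, Lemma 3 therefore yields

$$\|\Gamma(Z)-\tilde\Gamma(Z)\|_F=O_P\big(D^{(1-h)/2}\big)+o_P(1).$$

If $h>1$, then (5) and Pinsker's inequality give $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\to0$. If $h=1$, the conditional divergence is bounded by a constant with $\mathbb Q$-probability at least $1/2$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ then keeps the total variation away from 1. ∎

For example, suppose that $r=1$ and that all four matrices fix the first coordinate vector. Then $h=\infty$, even if $P_S=P_T$ in one pair and $P_SP_T=0$ in the other. So $A$ cannot be estimated in operator norm with any error below $1/2$. This is why we fix $u$ and $v$ in advance.

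### 3.4 Exact error theorem on $\mathrm{Sim}(u,v)$

**Theorem 2.** *In the setting of Section 3.1, the following hold for all $\alpha,\beta\in(0,1)$.*

*(a) Algorithm 1 attains every $\varepsilon>\omega$.*

*(b) No $\varepsilon<\omega$ is attainable, even for Gaussian data. If no word has weight exactly 1, every estimator has worst-case failure probability at least $1/2-o(1)$ at such an $\varepsilon$.*

*(c) With the supremum over admissible pairs of all dimensions,*

$$\omega\le\inf_{(\gamma_w)\in\mathbb R^W}\ \sup_{\Sigma_S,\Sigma_T}\Big\|P_SP_T-\sum_{w\in W}\gamma_w\Sigma_w\Big\|,\tag{8}$$

*and equality holds if $d\ge2|W|$.*

*Proof.* (a) By Lemma 2, $\|\hat m-m(\theta)\|_\infty\le1/\ln D$ with probability tending to 1, uniformly. On this event the error is at most

$$\tfrac12\sup\{|z-\tilde z|:(m,z),(\tilde m,\tilde z)\in\mathcal C,\ \|m-\tilde m\|_\infty\le2/\ln D\}.$$

This tends to $\omega$ because $\mathcal C$ is compact.

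(b) By Lemma 1, there are two instances of the same fixed dimension with equal $m$ and with similarities $2\omega$ apart. The empty word shows that their pairs $(u,v)$ have the same Gram matrix. We may therefore assume that the pairs coincide and span the first $r\in\{1,2\}$ coordinates.

Planting preserves admissibility and the similarity, and Theorem 1 applies with $h\ge1$. An estimator with error at most $\varepsilon<\omega$ identifies the model. Its two failure probabilities thus sum to at least $1-\mathrm{TV}(\mathbb P,\tilde{\mathbb P})$, which stays bounded away from zero. It tends to 1 if no word has weight 1.

(c) Two instances with equal $m$ give the same value to $\sum_w\gamma_wu'\Sigma_wv$. This proves (8).

Now let $d\ge2|W|$, and let $\mathcal C_0$ be the set of pairs $\big((u'\Sigma_wv)_{w\in W},\mathrm{Sim}(\theta)\big)$. It is symmetric about the origin, and it is compact and convex by Lemma 1. By the minimax theorem, the right side of (8) equals

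$$\inf_\gamma\max_{(x,z)\in\mathcal C_0}(z-\gamma'x)=\max\{z:(0,z)\in\mathcal C_0\}.$$

By (2), this is at most $\omega$. ∎

Part (a) extends to any $D^{O(1)}$ pairs fixed in advance, and in particular to all entries of $A$ at once. Compute $\hat m$ on $\lceil\ln^2D\rceil$ disjoint subsamples and take entrywise medians. Lemma 2 loses only logarithmic factors, and each median fails with probability at most $e^{-c\ln^2D}$.

Part (b) also holds under the bounded-norm assumption of [1], with $B=3\sqrt{\Lambda D}$. Write each observation as $\Sigma_\sigma^{1/2}z$, condition $z$ on $\|z\|\le2\sqrt D$, and rescale it to have identity covariance. This changes the law of the samples by an exponentially small amount in total variation.

## 4 Evaluation of the error

We now evaluate $\omega$, first when the noise eigenvalues range over an interval and then when the noise is isotropic.

### 4.1 Effect of the two sample sizes

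Suppose that $\mu>1$, and put

$$\rho=\frac{\sqrt{\lambda-1}+\sqrt{\lambda-\mu}}{\sqrt{\lambda-1}-\sqrt{\lambda-\mu}},\qquad k=\Big\lceil\frac1{\max(\alpha,\beta)}\Big\rceil .$$

Then $\rho>1$ and $\lambda=\frac{1+\mu}2+\frac{\mu-1}4(\rho+\rho^{-1})$.

**Theorem 3.** *Let $\mu>1$. For a constant $C$ independent of $\alpha$ and $\beta$,*

$$(1-\rho^{-2})^2\rho^{-k}\le\omega\le Ck^{8d}\rho^{-k}.$$

*If moreover $\Lambda=\lambda$, then, with constants depending only on $\rho$,*

$$\omega\asymp\sum_{a,b\ge0:\ a\alpha+b\beta\ge1}\rho^{-(a+b)}.\tag{9}$$

*Proof of the lower bounds.* Define $\nabla:\mathbb R^{j+1}\to\mathbb R^j$ by $(\nabla x)_i=\rho^{-1/2}x_{i-1}-\rho^{1/2}x_i$ for $1\le i\le j$. The tridiagonal matrix

$$\Psi_j=\lambda I-\tfrac{\mu-1}4\nabla'\nabla$$

has eigenvalue $\lambda$ with eigenvector $(\rho^{-i})_{0\le i\le j}$. The matrix $\nabla\nabla'$ is $(\rho+\rho^{-1})I$ minus the adjacency matrix of a path. Hence all other eigenvalues of $\Psi_j$ lie in $[1,\mu]$.

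For $\ell\ge k$, the integers $a\in[0,\ell]$ with $a\alpha+(\ell-a)\beta\ge1$ form a nonempty interval $[a_0,a_1]$. Let $c_\ell$ be their number. On the coordinates $0,\dots,\ell$, take $u=e_0$ and $v=e_\ell$. Let $\Sigma_S$ act as $\Psi_{a_1}$ on $0,1,\dots,a_1$, and let $\Sigma_T$ act as $\Psi_{\ell-a_0}$ on $\ell,\ell-1,\dots,a_0$. Extend both by the identity and pad.

If $u'\Sigma_wv\neq0$, the letters of $w$ carry a walk from 0 to $\ell$. The first $a_0$ edges can be crossed only by $S$, and the last $\ell-a_1$ only by $T$. Choosing one crossing of each edge gives $a\in[a_0,a_1]$ letters $S$ and $\ell-a$ letters $T$. So $\mathrm{wt}(w)\ge1$, and (2) applies.

Both top eigenvectors, scaled as above, have squared norm at most $(1-\rho^{-2})^{-1}$. Therefore

$$\omega\ge(1-\rho^{-2})^2\sum_{i=a_0}^{a_1}\rho^{-i}\rho^{-(\ell-i)}=(1-\rho^{-2})^2c_\ell\,\rho^{-\ell}.\tag{10}$$

Taking $\ell=k$ gives the first lower bound.

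For (9), assume by symmetry that $\alpha\le\beta$. Then $c_\ell=1+\lfloor t_\ell\rfloor$, where $t_\ell=\min\{\ell,(\ell\beta-1)/(\beta-\alpha)\}$, read as $\ell$ if $\alpha=\beta$. The sequence $t_\ell$ is concave and $t_k\ge0$. For $j\ge1$ this gives $t_{k+j}\le jt_{k+1}$, and so $c_{k+j}\le(j+1)c_{k+1}$.

The sum in (9) is $\sum_{\ell\ge k}c_\ell\rho^{-\ell}$. It is thus at most a constant times the sum of its first two terms, and (10) bounds both of these.

*Proof of the upper bounds.* Take two instances with equal $m$. Let $x_1,\dots,x_s$ be the distinct eigenvalues of their four matrices in $[\lambda,\Lambda]$. Then $s\le4d$, and $s=1$ if $\Lambda=\lambda$. Let $\chi$ equal 0 on $[1,\mu]$ and 1 at the points $x_i$.

We construct polynomials $\varphi_a$ of degree at most $a$ such that

$$|\chi-\varphi_a|\le C(a+1)^{s-1}\rho^{-a}\quad\text{on }[1,\mu]\cup\{x_1,\dots,x_s\}.\tag{11}$$

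For $a<s-1$, take $\varphi_a=0$. Otherwise put $j=a-s+1$, and let $F$ be the Chebyshev polynomial of degree $j$ rescaled to $[1,\mu]$. It satisfies $|F|\le1$ on $[1,\mu]$, has all its roots there, and has $F(\lambda)\ge\rho^j/2$. Let $\varphi_a$ be $F$ times the Lagrange interpolant of $1/F$ at $x_1,\dots,x_s$. Then $\varphi_a(x_i)=1$.

Leibniz's rule, applied to the linear factors of $F$, gives

$$|(1/F)^{(i)}(t)|\le\frac{j(j+1)\cdots(j+i-1)}{(\lambda-\mu)^iF(\lambda)}\qquad(t\ge\lambda).$$

Newton's interpolation formula now yields (11), uniformly in the nodes. When $s=1$, one may take $C=2$.

Put $\delta_a=\varphi_a-\varphi_{a-1}$, with $\varphi_{-1}=0$. In both instances,

$$P_SP_T=\sum_{a,b\ge0}\delta_a(\Sigma_S)\,\delta_b(\Sigma_T).$$

The terms with $a\alpha+b\beta<1$ contribute equally to the two similarities. Hence

$$\omega\le C\sum_{a\alpha+b\beta\ge1}\big((a+1)(b+1)\big)^{s-1}\rho^{-(a+b)} .$$

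For $s=1$ this is the upper bound in (9). In general every term has $a+b\ge k$, so the sum is at most $Ck^{8d}\rho^{-k}$. ∎

As $\varepsilon\to0$, the threshold for attaining error $\varepsilon$ is therefore

$$\min(n_S,n_T)=D^{\,1-(1+o(1))\ln\rho/\ln(1/\varepsilon)} .$$

Formula (9) also measures the value of extra source data when $\Lambda=\lambda$. For equal sample sizes it gives $\omega\asymp k\rho^{-k}$. For $\alpha\le\beta/2$ we have $c_k,c_{k+1}\le4$, and so $\omega\asymp\rho^{-k}$. Raising $n_S$ from $n_T$ to $\sqrt{Dn_T}$ thus gains a factor of order $k$. Raising it to any larger power of $D$ below 1 gains only a further constant.

### 4.2 Largest subspace dimensionality under isotropic noise

Fernando et al. use their consistency theorem to cap the subspace size $d$. For $\mu=1$, which is the classical spiked model, we can give the exact cap.

**Theorem 4.** *Let $\mu=1$.*

*(a) If $\lambda<\Lambda$, then $\omega=0$ if and only if $\max(\alpha,\beta)<1/(2d)$.*

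*(b) If $\lambda=\Lambda$, then $\omega=0$ when $\alpha+\beta<1$, and $\omega=1/4$ otherwise.*

*Proof.* (a) Suppose that $2d\max(\alpha,\beta)<1$, and take two instances with equal $m$. The spectral measures of their source matrices at $u$ share their moments up to order $2d$. Together these measures have at most $2d+1$ atoms, so they coincide.

Hence a single polynomial $\varphi_S$ of degree at most $d$ satisfies $P_Su=\varphi_S(\Sigma_S)u$ in both instances. Likewise $P_Tv=\varphi_T(\Sigma_T)v$ in both. Since $d\alpha+d\beta<1$, the similarities agree.

Conversely, suppose by symmetry that $\beta\ge1/(2d)$. A light word then has at most $2d-1$ letters $T$. Choose $1=x_0<x_1<\dots<x_{2d}$ with $x_1,\dots,x_{2d}\in[\lambda,\Lambda]$. The divided difference at these points has alternating coefficients and annihilates polynomials of degree below $2d$. Its normalized positive and negative parts are probability measures with equal moments up to order $2d-1$. Each has $d$ atoms in $[\lambda,\Lambda]$, and exactly one has an atom at 1.

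For each measure, take $u=v$ and a diagonal $\Sigma_T$ with that spectral measure at $u$. Set $\Sigma_S=I+(\lambda-1)uu'$ and pad. For light $w$, the number $u'\Sigma_wu$ is a polynomial in the shared moments, so the two instances have equal $m$. Their similarities $u'P_Tu$ differ, and so $\omega>0$.

(b) Here $P_\sigma=(\Sigma_\sigma-I)/(\lambda-1)$. If $\alpha+\beta<1$, then (8) gives $\omega=0$. In every case, (8) and the identity

$$P_SP_T-\tfrac12P_S-\tfrac12P_T+\tfrac14I=(P_S-\tfrac12I)(P_T-\tfrac12I)$$

give $\omega\le1/4$.

If $\alpha+\beta\ge1$, no light word contains both letters. Take $u=e_0$ and $v=e_2$. Let $P_S$ and $P_T$ project onto $e_0+e_1$ and $e_1+e_2$ respectively, and pad. The similarity is $1/4$, and (2) applies. ∎

With isotropic noise and unknown top eigenvalues, a consistent estimator of the similarity therefore exists exactly when

$$d\le d_{\max}=\Big\lceil\frac1{2\max(\alpha,\beta)}\Big\rceil-1 .$$

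## 5 Discussion and Conclusion

We have determined the best possible accuracy for the SA similarity when both samples are polynomially smaller than the dimension. In the worst case, the samples identify the mixed moments of weight below 1 and nothing more. The remaining ambiguity $\omega$ is the minimax error. It can be very small, or zero, at sample sizes where the PCA estimate tends to zero whatever the true similarity is.

The assumptions limit the scope in three ways. First, the spectra are bounded above and below, so the effective rank is of order $D$. Data with much stronger principal directions are easier and are not covered. Second, the guarantee concerns unit vectors fixed in advance. A raw observation typically has norm of order $\sqrt D$, and we make no claim about classifying such observations. Third, the results are asymptotic, and the constants in Lemmas 2 and 3 grow quickly with the length of the words.

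Two questions remain open. We have not determined the polynomial factor in Theorem 3 when $\lambda<\Lambda$. We also do not know whether interleaved words such as $\Sigma_S\Sigma_T\Sigma_S$ are ever needed to reach the infimum in (8).

## References

[1] B. Fernando, A. Habrard, M. Sebban, T. Tuytelaars. Subspace alignment for domain adaptation. arXiv:1409.5241, 2014.

[2] L. Zwald, G. Blanchard. On the convergence of eigenspaces in kernel principal component analysis. NIPS, 2005.

[3] V. Koltchinskii, K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. arXiv:1408.4643, 2014.

[4] V. Koltchinskii, M. Löffler, R. Nickl. Efficient estimation of linear functionals of principal components. arXiv:1708.07642, 2017.

[5] C. Yoon, M. Kim, S. Jung, J. Ahn. Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123, 2026.

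[6] X. Song, Y. Yang, C. Ma. Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617, 2026.

[7] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

[8] W. Kong, G. Valiant. Spectrum estimation from samples. Annals of Statistics, 2017.

[9] N. Verzelen, E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli, 2018.

[10] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 2011.

[12] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.

[13] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. Annals of Statistics, 2018.

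[14] D. Thouless, P. Anderson, R. Palmer. Solution of "Solvable model of a spin glass". Philosophical Magazine, 1977.

[15] A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. NIPS, 2014.

[16] O. Feldheim, S. Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. Geometric and Functional Analysis, 2010.

[17] R. Speicher, R. Woroudi. Boolean convolution. In Free Probability Theory, Fields Institute Communications, 1997.
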